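# Optimal force complexity of transition state calculations for nearsighted potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many force evaluations are needed to compute a transition state in a large atomistic system. The potential is translation invariant, and its Hessian is Lipschitz and decays exponentially with distance. Let $n$ be the spatial dimension and $\kappa$ the ratio of the interaction strength to the smallest curvature at the saddle point, measured in the elastic energy norm. From an initial guess within the Newton radius, reducing the error by a factor $\varepsilon$ takes

$$\Theta\big(\log^n\kappa+\log^{n/(n+1)}(1/\varepsilon)\big)$$

evaluations. The upper bound is independent of the number of atoms. The lower bound holds for all randomized algorithms in sufficiently large systems. For algebraic decay with exponent above $n+3$ and fixed $\kappa$, the optimal cost is $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. We also treat the search without an initial guess, in a clamped cube with $n\ge3$ and exponentially decaying third derivatives. There, locating all transition states of condition at most $\kappa$ in a fixed energy ball takes $\exp\Theta(\log^{n+1}\kappa)$ evaluations, again independently of the number of atoms. Throughout, forces are exact, frozen atoms may be displaced for probing, and only evaluations are counted.

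**Keywords:** Saddle point; Transition states; Force complexity; Locality; Hessian probing; Lower bounds

## 1. Introduction

The rates of thermally activated processes are governed by index-1 saddle points of the potential energy. When the forces come from an electronic structure calculation, their evaluation dominates the cost of finding these points. Saddle search methods are therefore compared by the number of force evaluations that they use.

The dimer method [3] and the gentlest ascent dynamics [4] converge linearly, so their cost is proportional to $T=\log(1/\varepsilon)$. Gao, Leng and Zhou [1] asked for *superlinear efficiency*, meaning a cost $o(T)$. They built an algorithm on their iterative minimization formulation (IMF) [2] and argued heuristically that it costs $(\log T)^2$. Their argument assumes a superlinear inner solver and does not track the dependence on system size. They also named the choice of an initial state as the larger remaining difficulty; see [5,6] for later work on it.

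For a fixed number $N$ of atoms, Newton's method with finite differences already costs $O(N\log T)$. The real question is thus whether superlinear efficiency survives as $N\to\infty$. For arbitrary potentials it does not, because a cost of order $\sqrt\kappa\,T$ is necessary even for convex quadratics [9]. Preconditioners based on the atomic geometry can make the cost nearly independent of $N$ [7,8], but the resulting rates are linear.

Physical potentials are, however, nearsighted: the force on an atom depends weakly on distant atoms. Chen and Ortner [10] proved exponential decay for tight binding models. It is classical that a sparse Hessian can be recovered by displacing many atoms at once [11,12]. Such probing has been analyzed for approximately sparse matrices [13,14], and it has recently been used to compute molecular Hessians from a bounded number of gradients or Hessian–vector products [15,16]. To our knowledge, the optimal cost of saddle search under locality has not been determined.

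We determine it under the assumptions of Section 2. In three dimensions, with exponential decay and a good initial guess, the cost is $\Theta(\log^3\kappa+T^{3/4})$. Superlinear efficiency therefore does hold uniformly in the system size, while no method achieves $(\log T)^2$ uniformly. With decaying third derivatives, the initial guess can also be dispensed with, at a much larger cost that is still independent of $N$.

The main obstacle to the upper bound is elasticity. Long waves are soft, so a Hessian that is accurate entry by entry can be arbitrarily inaccurate in the energy norm. We give an explicit divergence-form representation of the Hessian, which removes this obstacle with a fixed number of additional affine probes.

Several ingredients are borrowed. Besides probing, the reuse of one Hessian over many steps goes back to Shamanskii and Brent [17]. Our representation is a lattice relative of the form estimates of Maz'ya and Verbitsky [18]. The lower bounds use the conditioning of Gaussian and Wishart matrices on adaptive queries, as in [19,20]. Learning all local environments simultaneously is the principle behind machine-learned potentials [21].

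Section 2 states the results. Section 3 gives the algorithm, and Section 4 proves its optimality. Section 5 treats the search without an initial state, and Section 6 lists what remains open. Appendix A proves the representation formula.

## 2. Nearsighted potentials

### 2.1. The problem

The atoms are labelled by a finite set $\Lambda\subset\mathbb Z^n$ with $N$ elements. The labels need only reproduce interatomic distances up to constant factors. For a lattice vector, $|r|$ denotes the maximum norm.

Each atom has $q$ coordinates. The configuration space is $X=(\mathbb R^q)^\Lambda$, with standard basis $e_{i,a}$ and Euclidean pairing $\langle\cdot,\cdot\rangle$. For $V\in C^2(X)$ we write $g=\nabla V$ and $H=\nabla^2V=(H^{ab}_{ij})$. One *force evaluation* returns all of $g(x)$ at a chosen $x\in X$.

The saddle point is sought in a subspace $\mathcal U\subset X$ of admissible displacements. We fix a semi-inner product $(\cdot,\cdot)$ on $X$ whose seminorm $\|\cdot\|$ is a norm on $\mathcal U$. For a function on $\mathbb Z^n$, let $D_\alpha u(k)=u(k+e_\alpha)-u(k)$ and $\|Du\|_2^2=\sum_{\alpha,k}|D_\alpha u(k)|^2$. Our only geometric assumption is the following.

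**(G)** A linear map extends each $u\in\mathcal U$ to a function $\bar u$ on $\mathbb Z^n$, constant outside a finite set, with $\|D\bar u\|_2\le\|u\|$.

The model case is the **clamped cube**. Here $\Lambda=\{0,\dots,\ell+1\}^n$, the elements of $\mathcal U$ vanish on the boundary layer, and

$$\|u\|^2=\sum_{\text{nearest-neighbor bonds }\{i,j\}}|u_i-u_j|^2 .$$

The extension is by zero. This is the energy norm in which the stability of crystal defects is usually formulated [22]. Condition (G) also holds for every $\Lambda$ and $\mathcal U$ if $\|\cdot\|$ is $2\sqrt n$ times the Euclidean norm.

We write $\|\cdot\|_*$ for the dual norm on $\mathcal U$, and $\|E\|$ for the norm of a bilinear form $E$ restricted to $\mathcal U$.

Let $w:[0,\infty)\to(0,1]$ be nonincreasing. For all $x,x',u,v\in X$ we assume:

**(A1)** $V$ is unchanged when all atoms are translated by the same vector.

**(A2)** $|H^{ab}_{ij}(x)|\le L\,w(|i-j|)$.

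**(A3)** $|\langle(H(x)-H(x'))u,v\rangle|\le M\|x-x'\|\,\|u\|\,\|v\|$.

A **$\mu$-nondegenerate transition state** is a critical point of $V|_{\mathcal U}$ whose Hessian, relative to $(\cdot,\cdot)$, has exactly one negative eigenvalue and no eigenvalue in $(-\mu,\mu)$. We put $\kappa=L/\mu$.

In the **local problem** we are given $w,L,M,\mu$, a radius $0<\rho\le\mu/(16M)$, and a point $x^{(0)}\in\mathcal U$ within distance $\rho$ of a $\mu$-nondegenerate transition state $x_*$. The task is to return $\hat x$ with $\|\hat x-x_*\|\le\varepsilon\rho$. A randomized algorithm must succeed with probability at least $2/3$ for every admissible $V$. We keep the notation $T=\log(1/\varepsilon)$.

### 2.2. Main results

**Theorem 1.** *Assume (G) and (A1)–(A3) with $w(r)=e^{-\gamma r}$. There are positive constants $c,C,\kappa_0$, depending only on $n,q,\gamma$, with the following property. Let $\kappa\ge\kappa_0$ and $\varepsilon\le10^{-3}$, and put*

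$$K_*=\log^n\kappa+T^{n/(n+1)}.$$

*(a) Algorithm 2 below solves the local problem deterministically with at most $CK_*$ force evaluations.*

*(b) In a clamped cube with $\ell^n\ge CK_*$, every randomized algorithm for the local problem needs at least $cK_*$ evaluations. This holds even if each evaluation also returns the energy.*

**Theorem 2.** *Assume (G) and (A1)–(A3) with $w(r)=(1+r)^{-p}$, where $p>n+3$. Fix $\kappa\ge8n/w(2)$. As $\varepsilon\to0$, Algorithm 2 solves the local problem with $O(T/\log T)$ evaluations. In sufficiently large clamped cubes, every randomized algorithm needs $\Omega(T/\log T)$. The constants depend only on $n,q,p,\kappa$.*

For the search without an initial guess we also assume:

**(A4)** $V\in C^3$, and $|\partial_{i,a}\partial_{j,b}\partial_{k,c}V(x)|\le Le^{-\gamma\operatorname{diam}\{i,j,k\}}$ for all $x$.

The reference configuration $x=0$ is arbitrary; typically it is a local minimum. The ball $\|x\|\le\rho$ contains localized rearrangements of bounded size at every place in the sample, together with their elastic fields. The number of transition states in this ball can therefore grow with $N$.

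**Theorem 3.** *Consider a clamped cube with $n\ge3$, and fix $\rho\ge1$. Assume (A1)–(A4) with $w(r)=e^{-\gamma r}$ and $M=L$. There are positive constants $c,C,\kappa_0$, depending only on $n,q,\gamma,\rho$, such that the following hold.*

*(a) For $0<\delta\le1/2$ there is a list of at most $\exp(C\log^{n+1}(1/\delta))$ configurations, independent of $V$, whose forces determine an explicit function $\tilde g$ with*

$$\|\tilde g(x)-g(x)\|_*\le L\delta\qquad\text{for all }x\in\mathcal U,\ \|x\|\le\rho+1 .$$

*(b) If $\kappa\ge1$ and $\delta\le(100\kappa)^{-2}$, these forces determine a finite set $\mathcal S$ with two properties. Every $\mu$-nondegenerate transition state in the ball $\|x\|\le\rho$ is within $8\kappa\delta$ of $\mathcal S$. Every point of $\mathcal S$ is within $8\kappa\delta$ of a $0.8\mu$-nondegenerate transition state. The barriers $V(x_*)-V(0)$ of these states are determined within $CL\delta$.*

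*(c) Let $\kappa\ge\kappa_0$ and $\ell\ge C\log\kappa$, and suppose that the ball is known to contain a $\mu$-nondegenerate transition state. Every randomized algorithm that finds a point within $\kappa^{-1/2}$ of such a state, with probability at least $2/3$, needs at least $\exp(c\log^{n+1}\kappa)$ evaluations of energy and force.*

Each point of $\mathcal S$ is a valid initial state for Theorem 1, with $0.8\mu$ in place of $\mu$. The upper bound in Theorem 1 uses (A2) and (A3) only near $x_*$. The upper bounds in Theorem 3 use the assumptions only where all coordinate differences across bonds are at most $\rho+2$.

### 2.3. Examples

Suppose that $V=\sum_kV_k$ on the clamped cube, with translation-invariant site energies such that

$$|\partial_{i_1}\cdots\partial_{i_s}V_k|\le C e^{-\gamma'(|i_1-k|+\dots+|i_s-k|)},\qquad s=2,3. \tag{1}$$

Summing over $k$ gives (A2) and (A4) with $\gamma=\gamma'/2$.

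For (A3), put $s_k(u)=\sum_ie^{-\gamma'|i-k|}|u_i-u_k|$. Summation along shortest lattice paths gives $\|s(u)\|_2\le C\|u\|$. By translation invariance of each $V_k$,

$$|\nabla^3V[u,v,z]|\le C\sum_ks_k(u)s_k(v)s_k(z)\le C\|u\|\,\|v\|\,\|z\| .$$

Thus all constants are independent of $N$.

Estimate (1) is proved in [10, Lemma 2.3] for finite-temperature tight binding models with screened interactions and fixed chemical potential, on configurations with separated atoms. It is stated there in terms of interatomic distances, so it applies wherever these are comparable to the label distances. A Morse potential without cutoff also decays exponentially. A Lennard-Jones potential has $p=8$, which exceeds $n+3$ for $n\le3$.

## 3. Iterative algorithms with probed Hessians

### 3.1. The Hessian in divergence form

For scalar functions $u,v$ on $\mathbb Z^n$, put

$$\theta(i,j)=v_iu_j-v_ju_i,\qquad \theta_\alpha(k)=\theta(k,k+e_\alpha).$$

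The sum of $\theta$ around a closed polygon is twice the signed area of its image under $(v,u)$. It therefore depends only on differences of $u$ and $v$.

For a lattice vector field $\phi$, let $(\operatorname{curl}\phi)_{\alpha\beta}=D_\alpha\phi_\beta-D_\beta\phi_\alpha$ for $\alpha<\beta$. Let $p_t$ be the convolution kernel of $e^{-t\Delta}$, where $\Delta=\sum_\alpha D_\alpha^*D_\alpha$.

For each $r\ne0$, fix a shortest lattice path from $0$ to $r$. Take as a second path the one with the same steps in reverse order. Let $\sigma_{r,\alpha}(k)$ be the signed number of passages from $k$ to $k+e_\alpha$, averaged over the two paths. Put

$$\nu_{r,\alpha}=\sigma_{r,\alpha}-\tfrac{r_\alpha}{4}\big(\delta_0+\delta_{-e_\alpha}+\delta_r+\delta_{r-e_\alpha}\big),$$

where $\delta_k$ is the unit mass at $k$.

Given a finitely supported matrix $E$ and a finitely supported vector field $F$, define

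$$S_r(i)=\tfrac12(E_{i,i+r}+E_{i+r,i}),\qquad A_r(i)=\tfrac12(E_{i,i+r}-E_{i+r,i}),$$

$$\phi_\alpha=\tfrac12\sum_{r\ne0}A_r*\nu_{r,\alpha}+\tfrac14\big(F_\alpha+F_\alpha(\cdot+e_\alpha)\big),\qquad 
\omega=\int_0^\infty\operatorname{curl}(p_t*\phi)\,dt. \tag{2}$$

Thus $\omega$ is a convolution of $\phi$ with the gradient of the lattice Green function. Finally, set

$$\begin{aligned}
\mathcal B[E,F](u,v)={}&-\tfrac12\sum_{r\ne0,\,i}S_r(i)\,(u_{i+r}-u_i)(v_{i+r}-v_i)\\
&+\tfrac12\sum_{r\ne0,\,i}A_r(i)\Big[\theta(i,i+r)-\sum_{\alpha,k}\sigma_{r,\alpha}(k-i)\,\theta_\alpha(k)\Big]\\
&+\langle\omega,\operatorname{curl}\theta\rangle .
\end{aligned}\tag{3}$$

The last term is absent when $n=1$. The form $\mathcal B$ depends linearly on the pair $(E,F)$.

**Lemma 4.** *Let $u$ and $v$ be constant outside a finite set.*

*(a) If $E$ has zero row and column sums and $F_\alpha=\sum_rr_\alpha A_r$, then*

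$$\mathcal B[E,F](u,v)=\sum_{i,j}E_{ij}v_iu_j .$$

*(b) For arbitrary $E$ and $F$, if $|E_{ij}|\le\bar E(j-i)$ with $\bar E$ even, then*

$$|\mathcal B[E,F](u,v)|\le C_n\Big(\sum_r|r|^3\bar E(r)+\|F\|_1\Big)\|Du\|_2\|Dv\|_2 .$$

The proof is in Appendix A.

**Remark 1.** The field $F$ cannot be left out of this estimate. Let $n=2$, and let $\omega$ be a pyramid of width $\ell$ and slope $\epsilon$. The form $\langle\omega,\operatorname{curl}\theta\rangle$ has a nearest-neighbor matrix with zero row and column sums and entries $O(\epsilon)$. Take $v=k_1$ and $u=k_2$ on the pyramid, cut off at a further distance $\ell$. The form is then of order $\epsilon\ell^3$, while $\|Du\|_2\|Dv\|_2$ is of order $\ell^2$. An error of this kind can occur in the block $H^{12}$ of a symmetric, translation-invariant Hessian. Entrywise accuracy alone therefore gives no bound that is uniform in the system size.

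### 3.2. Choice of probes

For an integer $R\ge1$, define the tail

$$\eta(R)=\sum_{r\in\mathbb Z^n,\ |r|\ge R/2}|r|^3w(|r|),$$

which we assume finite. We use $qR^n$ periodic probes and $qn$ affine probes:

$$\xi^{c,b}=\sum_{j\equiv c\ (\mathrm{mod}\ R)}e_{j,b},\qquad \zeta^{\alpha,b}=\sum_{j}j_\alpha\,e_{j,b}.$$

The sums run over all atoms, including frozen ones. Put $C_0=2nqC_n$.

**Algorithm 1** (Hessian at $x$ with tolerance $\delta$).

1. Take the least $R$ with $C_0L\eta(R)\le\delta/2$. Put $\tau=\delta/\big(2C_0(R^{n+3}+N)\big)$.
2. For each probe $\xi$ of either kind, compute $d[\xi]=(g(x+h\xi)-g(x))/h$. Choose $h>0$ so small that $Mh\|\xi\|^2\max_{i,a}\|e_{i,a}\|\le2\tau$.
3. For $i,j\in\Lambda$ with $|i-j|<R/2$, put $\hat H^{ab}_{ij}=d[\xi^{j,b}]_{i,a}$. Set the other entries to zero.
4. For $i\in\Lambda$, put $\hat F^{ab}_\alpha(i)=\frac12\big(d[\zeta^{\alpha,b}]_{i,a}-d[\zeta^{\alpha,a}]_{i,b}\big)$. Set $\hat F=0$ elsewhere.
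5. Return the symmetric part $B$ of the form $(u,v)\mapsto\sum_{a,b}\mathcal B[\hat H^{ab},\hat F^{ab}](\bar u^b,\bar v^a)$ on $\mathcal U$.

In the clamped cube, $B$ couples only atoms at distance at most $R$.

**Proposition 5.** *Under (G) and (A1)–(A3), Algorithm 1 uses $qR^n+qn+1$ force evaluations and returns $B$ with $\|B-H(x)\|\le\delta$.*

**Proof.** Write $H=H(x)$. By (A3), each component of $d[\xi]-H\xi$ is at most $\tau$ in absolute value.

By (A1) and symmetry, each scalar matrix $H^{ab}$ has zero row and column sums, and its transpose is $H^{ba}$. The field associated with $H^{ab}$ in Lemma 4(a) is therefore

$$F^{ab}_\alpha(i)=\tfrac12\sum_j(H^{ab}_{ij}-H^{ba}_{ij})(j_\alpha-i_\alpha)=\tfrac12\big((H\zeta^{\alpha,b})_{i,a}-(H\zeta^{\alpha,a})_{i,b}\big).$$

It follows that $\|\hat F^{ab}-F^{ab}\|_1\le nN\tau$.

By (A2), the entries of $\hat H^{ab}-H^{ab}$ are bounded by the even function

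$$\bar E(r)=\begin{cases}\tau+L\sum_{k\ne0}w(|r+Rk|),&|r|<R/2,\\ Lw(|r|),&|r|\ge R/2.\end{cases}$$

For $|r|<R/2$ and $k\neq0$, the points $r+Rk$ are distinct and satisfy $|r+Rk|\ge R/2>|r|$. Hence

$$\sum_r|r|^3\bar E(r)\le2L\eta(R)+R^{n+3}\tau .$$

By Lemma 4(a) and linearity, the error before symmetrization is

$$\sum_{a,b}\mathcal B[\hat H^{ab}-H^{ab},\hat F^{ab}-F^{ab}](\bar u^b,\bar v^a).$$

Lemma 4(b) and (G) bound its norm by $C_0\big(L\eta(R)+(R^{n+3}+N)\tau\big)\le\delta$. Symmetrization does not increase the error. □

The system size affects the difference step $h$, but not the number of evaluations.

### 3.3. Superlinear efficiency

The algorithm builds the Hessian twice. The second Hessian is built close enough to $x_*$ to be used for all remaining steps.

**Algorithm 2** (local search with integer parameter $s\ge1$). Put $\delta=\mu e^{-s}/16$ and $x=x^{(0)}$.

1. Compute $B$ at $x$ by Algorithm 1. Repeat $x\leftarrow x-B^{-1}g(x)$ for $s$ steps.
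2. Compute $B$ again at the current $x$. Repeat $x\leftarrow x-B^{-1}g(x)$ for $\lceil T/s\rceil$ steps, and return $x$.

Here $B^{-1}g(x)$ is the solution in $\mathcal U$ of the linear system tested against $\mathcal U$. In the language of [1], each step is an exact IMF cycle for a quadratic model with Hessian $B$. Rotation and translation are both carried out on the model and need no further forces.

**Proof of Theorem 1(a) and of the upper bound in Theorem 2.** Suppose that $B$ was built at a point within distance $\rho'\le\rho$ of $x_*$, and that $\|x-x_*\|\le\rho'$. Then

$$\|B-H(x_*)\|\le\delta+M\rho'\le\mu/2 .$$

So $B$ has index one and $\|B^{-1}\|\le2/\mu$. Let $\bar H$ be the average of $H$ on the segment from $x_*$ to $x$. The next iterate satisfies $x^+-x_*=B^{-1}(B-\bar H)(x-x_*)$, and hence

$$\|x^+-x_*\|\le\frac2\mu(\delta+2M\rho')\,\|x-x_*\| .$$

In the first stage $\rho'=\rho$, and the factor is at most $\frac1{8e}+\frac14<e^{-1}$. The second stage therefore starts with $\rho'=e^{-s}\rho$, and its factor is at most $\frac38e^{-s}$. The final error is at most $\varepsilon\rho$. The number of evaluations is at most

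$$2(qR^n+qn+1)+s+\lceil T/s\rceil, \tag{4}$$

where $R$ is the least integer with $32C_0\kappa e^s\eta(R)\le1$.

For exponential decay, $\eta(R)\le Ce^{-\gamma R/4}$, so $R\le C(\log\kappa+s)$. The choice $s=\lceil T^{1/(n+1)}\rceil$ makes (4) at most $CK_*$.

For algebraic decay, $\eta(R)\le CR^{n+3-p}$. The choice $s=\lceil\frac{p-n-3}{2n}\log T\rceil$ gives $R^n=O(\sqrt T)$, so (4) is $O(T/\log T)$. □

## 4. Lower bounds

### 4.1. Hidden coordinates

We work in the clamped cube. For $m\ge1$, put $R_m=2\lceil(m+1)^{1/n}\rceil$, and suppose that $R_m\le\ell$. Choose distinct sites $i_0,\dots,i_m$ in $\{2,4,\dots,R_m\}^n$.

These sites are interior and pairwise nonadjacent. The vectors $\psi_k=e_{i_k,1}/\sqrt{2n}$ are therefore orthonormal for $(\cdot,\cdot)$. Define

$$y_k(x)=(x,\psi_k),\qquad y=(y_1,\dots,y_m).$$

Each $y_k$ is translation invariant and depends only on the atom $i_k$ and its neighbors. Bessel's inequality gives $y_0(x)^2+|y(x)|^2\le\|x\|^2$, where $|y|$ is the Euclidean norm.

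Put

$$\lambda=\frac{Lw(2)}{4n},\qquad\lambda_m=\frac{Lw(R_m)}{4n}\le\lambda .$$

We use potentials of the form

$$V(x)=\frac\lambda2\big(\|x\|^2-2y_0^2-|y|^2\big)+\Psi(y). \tag{5}$$

They satisfy (A1). Their critical points in $\mathcal U$ are $\sum_{k\ge1}y_k\psi_k$ with $\nabla\Psi(y)=0$. The Hessian eigenvalues are $-\lambda$, $\lambda$, and those of $\nabla^2\Psi$.

Assumption (A2) holds whenever

$$\nabla^2\Psi=\lambda'I+Z,\qquad\lambda'\in\{0,\lambda\},\qquad\|Z\|_2\le\lambda_m. \tag{6}$$

To see this, note that $\|e_{i,a}\|^2\le2n$. The part of the Hessian without $Z$ has range at most $2$ and entries at most $2n\lambda=Lw(2)/2$. The part containing $Z$ has range at most $R_m$ and entries at most $Lw(R_m)/2$.

### 4.2. The cost of accuracy and of conditioning

**Proposition 6.** *There is an absolute constant $K_0$ with the following property. Let $K\ge K_0$, $m=4K$ and $\ell\ge R_m$. In each of the following cases, no randomized algorithm solves the local problem with fewer than $K$ evaluations of energy and force:*

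*(i) $\kappa w(2)\ge8n$ and $\varepsilon<\frac13\big(w(R_m)/18\big)^K$;*

*(ii) $\kappa w(R_m)\ge40nm^6$ and $\varepsilon\le10^{-3}$.*

**Proof.** Take $x^{(0)}=0$ and $\Psi(y)=\frac12\langle Ay,y\rangle-\langle f,y\rangle$, with $A$ random and $f$ known. The potential is quadratic, so (A3) holds. Each evaluation can be simulated with one product $Ay$.

Fix the random seed of the algorithm. Count the coordinates $\hat y=y(\hat x)$ of its output as one further query. After orthonormalization and padding, the queries are adaptively chosen orthonormal vectors $z_1,\dots,z_K$. With $Q_k=\operatorname{span}(z_1,\dots,z_k)$, we have

$$\hat y\in Q_K,\qquad \|\hat x-x_*\|\ge|\hat y-y_*|,\qquad y_*=A^{-1}f .$$

It suffices to show that, with probability at least $0.8$, the instance is admissible and $|\hat y-y_*|>\varepsilon\rho$. Averaging over seeds then contradicts a failure probability of at most $1/3$ on every admissible instance.

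*Case (i).* Let $W$ be a symmetric Gaussian $m\times m$ matrix, with independent entries of variance $1$ above the diagonal and variance $2$ on it. Put

$$A=\lambda I+\frac{\lambda_m}{6\sqrt m}W,\qquad f=\frac{\lambda\rho}2e_1 .$$

With probability at least $1-2e^{-m/4}$, we have $\|W\|_2\le3\sqrt m$ [23]. Then (6) holds, the spectrum of $A$ lies in $[\lambda/2,3\lambda/2]$, and $|y_*|\le\rho$. Since $\lambda/2\ge\mu$, the instance is admissible.

Given the first $k$ answers, the compression of $W$ to $Q_k^\perp$ is again a Gaussian matrix of the same type. This follows by induction from orthogonal invariance and independence of the entries. Consequently, the projection of $Wz_{k+1}$ onto $Q_{k+1}^\perp$ is conditionally standard Gaussian.

Let $Y_k=AQ_k$ and $d_k=\operatorname{dist}(f,Y_k)$. Computing the volume spanned by $Az_1,\dots,Az_{k+1},f$ in two orders gives

$$d_{k+1}\operatorname{dist}(Az_{k+1},Y_k)=d_k\operatorname{dist}(Az_{k+1},Y_k+\mathbb Rf). \tag{7}$$

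For $k<K$, the subspace $(Q_{k+1}+Y_k+\mathbb Rf)^\perp$ is determined by the first $k$ answers and has dimension at least $m/2$. By the chi-square tail bound, the projection of $Wz_{k+1}$ onto it has norm at least $\sqrt m/2$, except with probability $e^{-m/32}$.

The distance on the right of (7) is then at least $\lambda_m/12$. The distance on the left is at most $3\lambda/2$. Therefore

$$d_{k+1}\ge\frac{\lambda_m}{18\lambda}d_k\ge\frac{w(R_m)}{18}d_k .$$

Since $d_0=\lambda\rho/2$ and $A\hat y\in Y_K$, we obtain

$$|\hat y-y_*|\ge\frac{d_K}{\|A\|_2}\ge\frac\rho3\Big(\frac{w(R_m)}{18}\Big)^K .$$

The exceptional probability is at most $2e^{-m/4}+Ke^{-m/32}$, which is below $0.2$ for large $K$.

*Case (ii).* Let $G$ be an $(m-1)\times m$ standard Gaussian matrix. Let $W=G^{\mathsf T}G$, and let $u$ be a unit null vector of $W$. Put

$$A=\frac{\lambda_m}{10m}(W+m^{-5}I),\qquad f=\frac{\rho\sqrt m}6\cdot\frac{\lambda_m}{10m^6}\,e_1 .$$

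With probability tending to one, $\|G\|_2\le3\sqrt m$ [23]. Then (6) holds with $\lambda'=0$. Moreover $A\succeq\lambda_m/(10m^6)\,I\succeq\mu I$.

The distance of each row of $G$ from the span of the others has a chi distribution with two degrees of freedom. All these distances exceed $1/m$, except with probability $1/(2m)$. The sum of their inverse squares equals $\operatorname{tr}(GG^{\mathsf T})^{-1}$, so the nonzero eigenvalues of $W$ are at least $m^{-3}$. It follows that

$$y_*=\frac{\rho\sqrt m}6\,(u_1u+e),\qquad |e|\le m^{-2}. \tag{8}$$

The direction of $u$ is uniformly distributed. For large $m$, therefore, $\frac1{20}\le\sqrt m\,|u_1|\le5$ with probability at least $0.95$. On these events $|y_*|\le\rho$, and the instance is admissible.

It remains to show that $u$ stays away from $Q_K$. For $v\in Q_k^\perp$, let $J_kv$ be the vector in $v+Q_k$ that is orthogonal to $WQ_k$. The map $J_k$ is determined by the first $k$ answers. Let $S_k=J_k^{\mathsf T}WJ_k$ be the Schur complement on $Q_k^\perp$.

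We claim that, given these answers, $S_k$ is Wishart with $\nu=m-1-k$ degrees of freedom. This holds for $k=0$. If it holds for $k$, Bartlett's decomposition gives

$$S_kz_{k+1}=tz_{k+1}+\sqrt t\,\xi,$$

where $t\sim\chi^2_\nu$ and $\xi$ is standard Gaussian in the $\nu$-dimensional space $Q_{k+1}^\perp$. The variables $t$, $\xi$ and the next Schur complement are independent, and the latter is Wishart with $\nu-1$ degrees of freedom. Since $WJ_kz_{k+1}=S_kz_{k+1}$, the new answer reveals exactly $t$ and $\xi$. This proves the claim.

For $v\in Q_{k+1}^\perp$ we have

$$J_{k+1}v=J_kv-t^{-1/2}\langle\xi,v\rangle J_kz_{k+1}.$$

Use $\mathbb E\xi=0$, $\mathbb E|\xi|^2=\nu$ and $\mathbb Et^{-1}=1/(\nu-2)$. Conditionally on the first $k$ answers, the Frobenius norm satisfies

$$\mathbb E\|J_{k+1}\|_F^2=\|J_k\|_F^2+\frac2{\nu-2}|J_kz_{k+1}|^2\le\frac\nu{\nu-2}\|J_k\|_F^2 .$$

As $\|J_0\|_F^2=m$, we get for large $m$

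$$\mathbb E\|J_K\|_F^2\le m\,\frac{(m-1)(m-2)}{(m-K-1)(m-K-2)}\le2m .$$

Now $u=\pm J_Kv/|J_Kv|$, where $v$ is a unit null vector of $S_K$. Conditionally, the direction of $v$ is uniform in $Q_K^\perp$. Hence

$$\mathbb E|J_Kv|^2\le\frac{2m}{m-K}=\frac83 .$$

By Markov's inequality, $\operatorname{dist}(u,Q_K)=1/|J_Kv|\ge1/6$ with probability at least $0.92$.

For large $m$, all these events hold together with probability at least $0.8$. On their intersection, (8) gives

$$|\hat y-y_*|\ge\rho\Big(\frac1{720}-\frac{m^{-3/2}}6\Big)>10^{-3}\rho .$$

□

**Proof of Theorem 1(b) and of the lower bound in Theorem 2.** For exponential decay, $\log(1/w(R_{4K}))\le CK^{1/n}$. If $c$ is small and $\kappa_0$ is large, case (ii) applies with $K=\lfloor c\log^n\kappa\rfloor$. Case (i) applies with $K=\lfloor cT^{n/(n+1)}\rfloor$ whenever this number is at least $K_0$; otherwise the first bound already dominates. The larger of the two bounds is at least a constant multiple of $K_*$. The condition $\ell^n\ge CK_*$ ensures $\ell\ge R_m$.

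For algebraic decay, $\log(1/w(R_{4K}))\le C\log K$. Thus case (i) applies with $K=\lfloor cT/\log T\rfloor$. □

For $w\equiv1$, case (i) gives a cost $\Omega(T)$. Superlinear efficiency that is uniform in the system size is thus a consequence of locality.

## 5. Search without an initial state

Constants in this section may depend on $n,q,\gamma,\rho$.

### 5.1. One table for all atoms

**Proof of Theorem 3(a).** Let $R\ge1$ be an integer, and put $\vartheta=e^{-\gamma R/2}$. A *pattern* is a map

$$z:\{-R,\dots,R\}^n\to(\vartheta\mathbb Z)^q$$

with $z(0)=0$ whose coordinate differences across bonds are at most $\rho+2$. A pattern is determined by its differences along a spanning tree. There are therefore at most $(C/\vartheta)^{q(2R+1)^n}$ patterns.

Let $\pi:\mathbb Z\to\{-R,\dots,R\}$ be the triangle wave of period $4R$ that equals the identity on $\{-R,\dots,R\}$. Apply it coordinatewise. For each pattern $z$ and each residue class $c$ of $\mathbb Z^n$ modulo $4R$, evaluate the force at the configuration

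$$x^{z,c}_j=z(\pi(j-c)).$$

Also run Algorithm 1 at $x=0$ with tolerance $L\vartheta$, and call its output $B$. The total number of evaluations is at most $\exp(CR^{n+1})$.

Let $x\in\mathcal U$ with $\|x\|\le\rho+1$, and let $i$ be a free atom. Rounding $r\mapsto\bar x_{i+r}-\bar x_i$ to $(\vartheta\mathbb Z)^q$ gives a pattern $z$. Each coordinate of $x^{z,i}_j-(x_j-x_i)$ is at most $\vartheta$ if $|j-i|\le R$, and at most $C|j-i|$ otherwise. By (A1) and (A2),

$$|g_{i,a}(x^{z,i})-g_{i,a}(x)|\le CL\vartheta. \tag{9}$$

These errors occur at every atom, so (9) alone is not enough for a bound independent of $N$. We use the table only for the nonlinear part

$$\mathcal N(x)=g(x)-g(0)-H(0)x .$$

By (9) and Proposition 5, the known number

$$t_{i,a}=g_{i,a}(x^{z,i})-g_{i,a}(0)-(Bx)_{i,a}$$

differs from $\mathcal N_{i,a}(x)$ by at most $\tau:=C_1L\vartheta$, for a suitable constant $C_1$. Let $\tilde{\mathcal N}_{i,a}$ be the point of $[t_{i,a}-\tau,t_{i,a}+\tau]$ closest to zero; this is the usual soft thresholding. It lies between $0$ and $\mathcal N_{i,a}$, so

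$$|\tilde{\mathcal N}_{i,a}-\mathcal N_{i,a}|\le\min\{2\tau,|\mathcal N_{i,a}|\}. \tag{10}$$

In Taylor's formula for $\mathcal N_{i,a}$, (A1) allows us to replace each increment $x_j$ by $x_j-x_i$. With (A4), this gives

$$|\mathcal N_{i,a}(x)|\le CL\Big(\sum_je^{-\gamma|j-i|/2}|x_j-x_i|\Big)^2 .$$

Summing over $i$, as in Section 2.3, yields $\|\mathcal N(x)\|_1\le CL\|x\|^2\le CL$.

Put $p=2n/(n+2)$, which exceeds $1$ because $n\ge3$. By (10), on the free atoms,

$$\|\tilde{\mathcal N}-\mathcal N\|_p\le(2\tau)^{1-1/p}\|\mathcal N\|_1^{1/p}\le CL\vartheta^{(n-2)/(2n)} .$$

The lattice Sobolev inequality states that $\|v\|_{2n/(n-2)}\le C\|Dv\|_2$ for finitely supported $v$. By duality, $\|\cdot\|_*\le C\|\cdot\|_p$. Thus

$$\tilde g(x)=g(0)+Bx+\tilde{\mathcal N}(x)$$

satisfies $\|\tilde g(x)-g(x)\|_*\le CL\vartheta^{(n-2)/(2n)}$. Taking $R=\lceil C\log(1/\delta)\rceil$ with $C$ large proves the assertion. □

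### 5.2. All transition states

**Proof of Theorem 3(b).** Choose any potential $V'$ that satisfies the assumptions and produces the observed forces. One exists, since $V$ qualifies. Write $g'$ and $H'$ for its gradient and Hessian.

By part (a), $\|g-g'\|_*\le2L\delta$ on the ball of radius $\rho+1$. Taking difference quotients with step $\sqrt\delta$ and using (A3), we get

$$\|H(x)-H'(x)\|\le5L\sqrt\delta\le\mu/20\qquad\text{for }\|x\|\le\rho+\tfrac12 .$$

Let $x_*$ be a $\mu'$-nondegenerate transition state of $V$, with $\mu'\ge\mu/2$ and $\|x_*\|\le\rho+\frac14$. Put $\varrho=8\kappa\delta$. On the ball of radius $\varrho$ around $x_*$,

$$\|H'(x)-H(x_*)\|\le\mu/20+L\varrho\le\mu/10 .$$

The map $x\mapsto x-H(x_*)^{-1}g'(x)$ has Lipschitz constant at most $1/5$ on this ball, and it moves $x_*$ by at most $\varrho/2$. It therefore has a fixed point $x'$ in the ball. This point is a $(\mu'-\mu/10)$-nondegenerate transition state of $V'$. The same argument applies with $V$ and $V'$ exchanged.

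Let $\mathcal S$ be the set of $0.9\mu$-nondegenerate transition states of $V'$ with norm at most $\rho+\frac14$. This set is compact and consists of isolated points, so it is finite. The preceding paragraph gives both approximation properties.

For the barriers, the trapezoidal rule and (A3) give

$$|V(x')-V(x_*)|\le\tfrac12\|g(x')\|_*\varrho+\tfrac1{12}L\varrho^3\le2L\delta .$$

Integrating $g-g'$ from $0$ to $x'$ shows that $V'(x')-V'(0)$ differs from $V(x')-V(0)$ by at most $2L\delta(\rho+1)$. □

### 5.3. Optimality

**Proof of Theorem 3(c).** Fix a smooth function $\varphi$ on $[0,\infty)$ that vanishes on $[1,\infty)$, with $\varphi'>0$ on $[0,1)$ and $\varphi'(0)=\frac12$. Put $\varrho=\kappa^{-1/2}$. In (5), take

$$\Psi(y)=\mu\varrho^2\varphi\big(|y-y^\circ|^2/\varrho^2\big),\qquad|y^\circ|\le1 .$$

The only nondegenerate critical point of $\Psi$ is $y^\circ$, where the Hessian is $\mu I$. For large $\kappa$, it gives the unique $\mu$-nondegenerate transition state of $V$.

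As multilinear forms, $\nabla^2\Psi$ and $\nabla^3\Psi$ have norms at most $C\mu/\varrho=CL\kappa^{-1/2}$, with $C$ independent of $m$. Take $m=\lfloor c\log^n\kappa\rfloor$, with $c$ so small that $e^{-\gamma R_m}\ge\kappa^{-1/4}$ for large $\kappa$. Then (6), (A3) and (A4) hold for $\kappa\ge\kappa_0$.

Choose $y^\circ$ uniformly from a maximal $3\varrho$-separated subset of the unit ball in $\mathbb R^m$. By comparison of volumes, this set has at least $(3\varrho)^{-m}$ elements.

Fix the seed of the algorithm, and consider its run with $\Psi=0$. The run is unchanged unless a query falls within $\varrho$ of $y^\circ$ in the coordinates $y$. Each query, and the output, is within $\varrho$ of at most one candidate. With $K$ queries, the success probability is therefore at most $(K+1)(3\varrho)^m$. Success with probability $2/3$ requires

$$K+1\ge\tfrac23\big(\sqrt\kappa/3\big)^m\ge\exp(c'\log^{n+1}\kappa).$$

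□

## 6. Summary

For translation-invariant potentials with exponentially decaying, Lipschitz Hessians, the optimal cost of local transition state search is of order $\log^n\kappa+\log^{n/(n+1)}(1/\varepsilon)$, uniformly in the system size. The first term is the cost of resolving all interactions stronger than the smallest curvature. The second balances the cost of a more accurate Hessian against the steps that it saves. The upper bound does not use the index, so it applies equally to minima and to saddle points of higher index. Under the stronger assumptions of Theorem 3, even the search without an initial state has a cost independent of the number of atoms.

These results have clear limits. Forces are assumed exact, and the difference step decreases with the system size. Unscreened Coulomb interactions and periodic supercells are not covered. For algebraic decay, we have not determined the optimal dependence on $\kappa$. The table in Theorem 3 is far too large for practical use, and we give no bound on the arithmetic needed to list its transition states. Algorithm 2 is explicit, but we have not tested it numerically.

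## Appendix A. Proof of Lemma 4

Constants in this appendix depend only on $n$.

### A.1. Two elementary estimates

For a closed polygon $k_0,\dots,k_s=k_0$, the increments of $u$ and of $v$ sum to zero. Hence

$$\sum_l\theta(k_l,k_{l+1})=\sum_l\Big[(v_{k_l}-v_{k_0})(u_{k_{l+1}}-u_{k_l})-(u_{k_l}-u_{k_0})(v_{k_{l+1}}-v_{k_l})\Big].$$

Let $\operatorname{var}(u;\Gamma)$ be the sum of the absolute increments of $u$ along a lattice path $\Gamma$ from $i$ to $j$. Close the path by the chord from $j$ to $i$. The chord contributes zero to the right-hand side, so

$$\Big|\sum_{(k,k')\in\Gamma}\theta(k,k')-\theta(i,j)\Big|\le2\operatorname{var}(u;\Gamma)\operatorname{var}(v;\Gamma). \tag{A.1}$$

If $\Gamma$ has $s$ steps, Minkowski's inequality gives

$$\sum_k\operatorname{var}(u;k+\Gamma)^2\le s^2\|Du\|_2^2. \tag{A.2}$$

The identity for polygons also shows that (3) is unchanged when constants are added to $u$ and $v$. So is $\sum E_{ij}v_iu_j$ in part (a). We may therefore assume that $u$ and $v$ have finite support.

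The kernel $p_t$ is a product of one-dimensional probability kernels. Each is unimodal, with maximum at most $C(1+t)^{-1/2}$. Thus

$$\|D_\alpha p_t\|_1\le C(1+t)^{-1/2},\qquad\|p_t\|_\infty\le C(1+t)^{-n/2}.$$

The semigroup property now gives

$$\|D_\alpha D_\beta D_{\beta'}p_t\|_1\le C(1+t)^{-3/2},\qquad\|D_\alpha p_t\|_\infty\le C(1+t)^{-(n+1)/2}. \tag{A.3}$$

In particular, the integral in (2) converges for $n\ge2$.

### A.2. The bound

By (A.1), (A.2) and the Cauchy–Schwarz inequality, the first two terms of (3) are at most

$$C\sum_r|r|^2\bar E(r)\,\|Du\|_2\|Dv\|_2 .$$

Each component of $\operatorname{curl}\theta$ is the sum of $\theta$ around a unit square. The same estimates therefore give

$$\|\operatorname{curl}\theta\|_1\le C\|Du\|_2\|Dv\|_2 .$$

It remains to bound $\|\omega\|_\infty$ for $n\ge2$.

The function $\sigma_{r,\alpha}$ has total mass $r_\alpha$. It is invariant under $k\mapsto r-e_\alpha-k$, because the point reflection $k\mapsto r-k$ exchanges the two paths and reverses their direction. The four point masses subtracted in $\nu_{r,\alpha}$ have the same total mass and the same symmetry. Consequently,

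$$\sum_k\nu_{r,\alpha}(k)=0,\qquad\sum_kk\,\nu_{r,\alpha}(k)=0. \tag{A.4}$$

Also $\|\nu_{r,\alpha}\|_1\le C|r|$, and its support lies in $|k|\le|r|+1$.

Telescoping twice along lattice paths shows that, for $f\in\ell^1(\mathbb Z^n)$,

$$\Big\|f(\cdot-k)-f+\sum_\beta k_\beta D_\beta f\Big\|_1\le C|k|^2\max_{\beta,\beta'}\|D_\beta D_{\beta'}f\|_1 .$$

Multiply the expression inside the norm by $\nu_{r,\alpha}(k)$, sum over $k$, and use (A.4). Taking $f=D_\beta p_t$ and applying (A.3), we obtain

$$\|\nu_{r,\alpha}*D_\beta p_t\|_1\le C|r|^3(1+t)^{-3/2}.$$

Since $\|A_r\|_\infty\le\bar E(r)$, definition (2) gives

$$\|\operatorname{curl}(p_t*\phi)\|_\infty\le C(1+t)^{-3/2}\sum_r|r|^3\bar E(r)+C(1+t)^{-(n+1)/2}\|F\|_1 .$$

Integration in $t$ proves part (b).

### A.3. The identity

Now suppose that $E$ has zero row and column sums. So do its symmetric part $S$ and its antisymmetric part $A$. The first term of (3) then equals $\sum S_{ij}v_iu_j$.

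Antisymmetry means $A_r(k-r)=-A_{-r}(k)$. With $F_\alpha=\sum_rr_\alpha A_r$, it follows that

$$\tfrac12\sum_r\tfrac{r_\alpha}4A_r*\big(\delta_0+\delta_{-e_\alpha}+\delta_r+\delta_{r-e_\alpha}\big)=\tfrac14\big(F_\alpha+F_\alpha(\cdot+e_\alpha)\big).$$

Hence $\phi_\alpha=\frac12\sum_rA_r*\sigma_{r,\alpha}$, and the second term of (3) equals

$$\sum_{i,j}A_{ij}v_iu_j-\sum_\alpha\langle\phi_\alpha,\theta_\alpha\rangle. \tag{A.5}$$

The field $\phi$ is divergence free. Indeed, for every function $f$, telescoping along the paths gives

$$\sum_\alpha\langle\phi_\alpha,D_\alpha f\rangle=\tfrac12\sum_{i,j}A_{ij}(f_j-f_i)=0 .$$

For a summable field $\psi$, summation by parts gives

$$\langle\operatorname{curl}\psi,\operatorname{curl}\theta\rangle=\sum_\alpha\langle\Delta\psi_\alpha,\theta_\alpha\rangle-\Big\langle\sum_\alpha D_\alpha^*\psi_\alpha,\sum_\beta D_\beta^*\theta_\beta\Big\rangle .$$

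Apply this to the divergence-free field $\psi=p_t*\phi$. We get

$$\langle\operatorname{curl}(p_t*\phi),\operatorname{curl}\theta\rangle=-\frac d{dt}\sum_\alpha\langle p_t*\phi_\alpha,\theta_\alpha\rangle .$$

As $t\to\infty$, $p_t*\phi$ tends to zero uniformly. Integration in $t$ therefore yields

$$\langle\omega,\operatorname{curl}\theta\rangle=\sum_\alpha\langle\phi_\alpha,\theta_\alpha\rangle .$$

For $n=1$, the same computation shows that the right-hand side vanishes. Adding this identity to (A.5) and to the symmetric part proves part (a). □
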